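# Positive Reach Is the Exact Support Condition for Tube-Local Velocity Regularity in Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a smooth positive density on a closed manifold, observed with small Gaussian noise, Xu, Yu and Fukumizu showed that the flow-matching velocity has Jacobian $O(1/\sigma_t)$ on a fixed tube, where $\sigma_t$ is the effective noise scale. We determine which supports admit such a bound. A compact subset of $\mathbb R^d$ is the support of some law with this property if and only if it has positive reach. The main step is to construct a suitable law on an arbitrary set of positive reach, which may have corners, cusps and infinitely many changes of dimension. Its late-time constant depends only on $d$ and on the ratio of tube radius to reach. Conversely, on a tube wider than the reach, every law with the given support attains the ambient rate $\sigma_t^{-3}$. The choice of law matters. The uniform law on a planar set of positive reach can have any Jacobian exponent between one and three as a lower bound, and a doubling law on a rectangle can lose a logarithm.

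## 1 Introduction

Flow matching (FM) [7] moves Gaussian noise to a target distribution along an ordinary differential equation. We consider targets $\mu*\mathcal N(0,\sigma^2I_d)$, where $\mu$ has compact support $K$, and write $\sigma_t^2=(1-t)^2+t^2\sigma^2$. Xu, Yu and Fukumizu [15] treat a positive $C^2$ density on a closed $C^3$ manifold. They prove that the population velocity satisfies
$$\|\nabla_xv_t^\star\|_{\rm op}\le C/\sigma_t \tag{1}$$
on a tube whose radius does not shrink with $\sigma$. We ask how far their geometric hypothesis can be relaxed: *which compact sets support a law satisfying (1) on a fixed tube?*

The exact rate matters because stability estimates exponentiate the time integral of a Jacobian envelope [2]. The envelope (1) gives a factor polynomial in $1/\sigma$. One extra logarithm makes the factor superpolynomial, and the general envelope $\sigma_t^{-3}$ makes it exponential.

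**Known bounds use charts or convexity.** The proof in [15] compares the posterior with a Gaussian in a tangent chart. Related expansions cover $C^2$ manifolds [9] and boundary layers of manifolds with corners [3], and global bounds are available for weakly log-concave laws [11]. Each of these settings has a fixed dimension and a natural volume measure. A general set of positive reach has neither.

**The standard measures fail.** Even when a uniform law exists, it may violate (1) by a power of $\sigma_t$. Every compact set carries a doubling measure [13], and on a set of positive reach such a measure easily gives (1) up to a logarithm. We show that this logarithm can be present even when $K$ is a rectangle.

**Our contributions: a characterization of the admissible supports.**

1. **Regularity below the reach** (Sections 3–4). Every compact set of positive reach supports a law $\omega$ that satisfies (1) on tubes narrower than the reach. The bound persists under measurable reweighting bounded above and below, with logarithmic dependence on the density ratio. It also holds for every Ahlfors-regular law whose support has positive reach.
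2. **Lower bounds** (Section 5). On a tube wider than the reach, no law with support $K$ improves on $\sigma_t^{-3}$. Below the reach, neither uniformity nor doubling implies (1).

**Organization.** Section 2 fixes the model. Section 3 reduces (1) to a condition on the masses of balls, and Section 4 constructs a measure satisfying it. Section 5 gives the lower bounds, and Section 6 lists limitations. Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 Setup and tube geometry

### 2.1 Geometric model

Let $K\subset\mathbb R^d$ be nonempty and compact. Write $\delta_K(z)=\operatorname{dist}(z,K)$ and $K_\varrho=\{\delta_K<\varrho\}$. Balls $B(x,r)$ are closed, and $P_E$ is the orthogonal projection onto a subspace $E$.

The reach of $K$ is the supremum of those $\varrho\ge0$ for which each $z\in K_\varrho$ has a unique nearest point $\pi(z)\in K$. Put $\rho_K(z)=z-\pi(z)$ and
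$$\ell_z(y):=\|z-y\|^2-\delta_K(z)^2 .$$
This function is nonnegative for $y\in K$. It is convex in $z$, since it equals $\max_{y'\in K}(\|z-y\|^2-\|z-y'\|^2)$.

Throughout, $\tau$ denotes a finite number with $0<\tau\le\operatorname{reach}(K)$. By Federer [5, Theorem 4.8], $\pi$ is continuous on $K_\tau$, and
$$\langle z-\pi(z),y-\pi(z)\rangle\le\frac{\delta_K(z)}{2\tau}\|y-\pi(z)\|^2,\qquad z\in K_\tau,\ y\in K. \tag{2}$$

**Lemma 2.1.** *(i) Let $z\in K_\tau$ and $p=\pi(z)$, and let $n$ be a nonnegative multiple of $z-p$ with $\|n\|<\tau$. Then $\pi(p+n)=p$, and for $y\in K$,*
$$\ell_{p+n}(y)=\|y-p\|^2-2\langle n,y-p\rangle\ge(1-\|n\|/\tau)\|y-p\|^2 .$$
*(ii) A convex combination $q=\sum_i\lambda_ix_i$ of points of $K$ satisfies $\delta_K(q)\le\tau^{-1}\sum_i\lambda_i\|x_i-q\|^2$.*

**Example 2.2.** For any nonnegative $g\in C^2[-1,1]$, the set
$$K^g=\{(u,v):|u|\le1,\ |v|\le g(u)\}$$
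has positive reach (Appendix B). The zero set of $g$ can be any closed subset of $[-1,1]$, so one- and two-dimensional parts can alternate infinitely often.

### 2.2 Flow matching

Fix $\sigma\in(0,1]$. Let $Y\sim\mu$ and $X_0,\xi\sim\mathcal N(0,I_d)$ be independent. Set $X_1=Y+\sigma\xi$, $X_t=(1-t)X_0+tX_1$ and $v_t^\star(x)=\mathbb E[X_1-X_0\mid X_t=x]$.

Let $\mathbb E_{z,\varepsilon}$ denote expectation under the posterior proportional to $e^{-\ell_z(y)/2\varepsilon^2}\mu(dy)$, with mean $m_\varepsilon(z)$ and covariance $\Sigma_\varepsilon(z)$. Put $\varepsilon_t=\sigma_t/t$ and $\alpha_t=(t\sigma^2-(1-t))/\sigma_t^2$. Gaussian conditioning gives $v_t^\star(x)=\alpha_tx+(1-t)\sigma_t^{-2}m_{\varepsilon_t}(x/t)$. Since $\nabla m_\varepsilon=\Sigma_\varepsilon/\varepsilon^2$, we obtain the standard identity [6, 15]
$$\nabla_xv_t^\star(x)=\alpha_tI_d+\frac{t(1-t)}{\sigma_t^4}\Sigma_{\varepsilon_t}(x/t),\qquad |\alpha_t|\le\frac1{\sigma_t}. \tag{3}$$

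**Definition 2.3.** A law with support $K$ is *tube-regular at radius $\varrho$* if (1) holds with one constant for all $\sigma,t\in(0,1]$ and all $x$ with $x/t\in K_\varrho$.

## 3 Velocity Lipschitz regularity

Posterior bounds are invariant under a common rescaling of $K$, $z$ and $\varepsilon$. We therefore state the following condition in units where $\tau=4$, and fix
$$\eta:=1/20,\qquad r_0:=\eta^2 .$$

**Definition 3.1.** A finite measure $\mu$ with support $K$ is *chord-regular* if there are constants $D$ and $(D_\lambda)_{0<\lambda\le1/2}$ such that, for all $x,p\in K$:

(a) $\mu(B(x,r))\le D\mu(B(x,r/2))$ for $r\le r_0$, and $\mu(B(x,r_0))\le D\mu(B(p,r_0))$;

(b) if $s>0$, $\|x-p\|^2\le s\le r_0$ and $x'=\pi(p+\lambda(x-p))$, then $\mu(B(x,s))\le D_\lambda\,\mu(B(x',s))$.

Condition (b) compares balls of radius $s$ whose centers may be about $\sqrt s$ apart. Doubling gives no uniform comparison at that range.

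**Proposition 3.2 (Posterior concentration).** *Let $\mu$ be chord-regular and $\varrho<\tau$. For $z\in K_\varrho$ and $\varepsilon\le\tau$,*
$$\mathbb E_{z,\varepsilon}\exp\big(\ell_z(Y)/4\varepsilon^2\big)\le C,$$
*where $C$ depends only on $d$, $\varrho/\tau$ and the constants in Definition 3.1.*

Combining this with the measure of Section 4 gives the main result.

**Theorem 3.3 (Velocity Jacobian bound).** *Let $K\subset\mathbb R^d$ be compact with reach at least $\tau>0$. There is a probability measure $\omega$ with support $K$ and the following property. Let $\mu=f\omega$ be a probability measure with $f$ measurable and $0<f_{\min}\le f\le f_{\max}<\infty$. Put $\Lambda_f=1+\log(f_{\max}/f_{\min})$ and fix $\varrho<\tau$. For all $\sigma\in(0,1]$, all $t\in[1/2,1]$ with $\varepsilon_t\le\tau$, and all $x$ with $x/t\in K_\varrho$,*
$$\|\nabla_xv_t^\star(x)\|_{\rm op}\le\frac{C\Lambda_f}{\sigma_t},\qquad \big\|(\nabla_xv_t^\star(x)-\alpha_tI_d)\,\rho_K(x/t)\big\|\le C\Lambda_f^{3/2}, \tag{4}$$
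*where $C$ depends only on $d$ and $\varrho/\tau$. In particular, $\mu$ is tube-regular at radius $\varrho$.*

The second estimate retains part of the anisotropic picture of [15]. Away from $K$, the normal displacement is an approximate eigenvector with the flat eigenvalue $\alpha_t$.

The proof applies to any chord-regular measure in place of $\omega$, with $C$ depending also on its constants. An Ahlfors-regular measure, meaning one with $\mu(B(x,r))\asymp r^k$ for $x\in K$ and $r\le r_0$, is trivially chord-regular. Hence (1) holds for every such law whose support has positive reach. This includes the setting of [15] without any smoothness of the density.

**Corollary 3.4.** *Let $0<\varrho<\operatorname{reach}(K)$ and $0<\delta\le1/2$. Every law on $K$ is within $\mathrm W_2$-distance $\delta$ of a law with support $K$ that is tube-regular at radius $\varrho$, with constant $C(K,\varrho)\log(1/\delta)$.*

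## 4 A reference measure on every set of positive reach

We prescribe the mass of every small ball up to constants, and then show that a measure with these masses exists. Keep $\tau=4$. For $x\in K$ and $r>0$ define
$$Z(x,r):=\big\{z\in\mathbb R^d:\ \ell_z(x)+(\|z-x\|-1)_+^2\le r\big\},\qquad A(x,r):=\frac{r^{d+1}}{\operatorname{Vol}Z(x,r)}.$$
The set $Z(x,r)$ consists of observations for which $x$ is almost a nearest point. It is convex even when $K$ is not.

For $1\le j\le d$ and $r\le r_0$, call the pair $(x,r)$

- *$j$-two-sided* if some $j$-dimensional subspace $T$ has $\operatorname{diam}P_TZ(x,r)\le\eta$;
- *$j$-thin* if some $(d-j+1)$-dimensional subspace $E$ has $\operatorname{dist}(x+e,Z(x,r))\le\eta+\sqrt r$ for all $e\in E$ with $\|e\|\le1$.

Informally, the first property says that $K$ extends both ways from $x$ in $j$ directions at scale $r$. The second says that $K$ has fewer than $j$ dimensions at that scale. The first passes to smaller radii and the second to larger radii.

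Let $a_j(x)$ be the supremum of the $j$-two-sided radii, or $0$ if there are none. Let $w_j(x)$ be the infimum of the $j$-thin radii, or $r_0$ if there are none. Set $a_0=w_0=r_0$ and $w_{d+1}=0$, and write $a_j^r=a_j\vee r$ and $w_j^r=w_j\vee r$. The prescribed mass is
$$M(x,r):=\prod_{j=1}^d\left(\frac{A(x,a_j^r(x))}{A(x,w_j^r(x))}\right)^{N_j}\frac r{w_j^r(x)},\qquad N_j:=(2d+2)^{d+1-j}. \tag{5}$$

**Proposition 4.1 (Monotonicity along chords).** *For $x,p,s,\lambda,x'$ as in Definition 3.1(b), $M(x,s)\le C(d,\lambda)\,M(x',s)$.*

*Proof sketch.* Moving from $x$ to $x'$ cuts $Z(x,r)$ by a slab, which increases $A$. The increase in the $j$-th denominator of (5) is controlled by a fixed power of the increase in the $(j-1)$-st numerator. The exponents $N_j$ make these contributions telescope. See Appendix C. □

**Proposition 4.2 (Realization).** *There is a finite measure $\omega$ on $K$ with*
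$$C(d)^{-1}M(x,r)\le\omega(B(x,r))\le C(d)M(x,r),\qquad x\in K,\ 0<r\le r_0 .$$

*Proof sketch.* Over scales at which $K$ resembles a $j$-plane, $M$ is proportional to $r^j$, and a projection argument shows that total mass is preserved up to constants. Over the remaining scales, $M$ decays fast enough to be summable. The dimension increases at most $d$ times, so the constants do not accumulate. See Appendix D. □

**Theorem 4.3.** *Every compact set of positive reach in $\mathbb R^d$ supports a chord-regular probability measure, with $D=D(d)$ and $D_\lambda=D(d,\lambda)$.*

## 5 Lower bounds

Let $t^\star=1/(1+\sigma)$ and
$$L_\varrho(t):=\sup_{x/t\in K_\varrho}\|\nabla_xv_t^\star(x)\|_{\rm op}.$$
The bounds on $L_\varrho(t)$ in this section hold for $t\in[1/2,t^\star]$ whenever $\sigma_t$ is small enough. Their constants and thresholds may depend on the law and on $\varrho$.

**Theorem 5.1.** *If $\varrho>\operatorname{reach}(K)$, every law with support $K$ satisfies $L_\varrho(t)\ge c\,\sigma_t^{-3}$.*

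By (3), $\sigma_t^{-3}$ is the largest possible order. Theorems 3.3 and 5.1 together answer the question of Section 1.

**Corollary 5.2 (Characterization).** *A compact set supports a law that is tube-regular at some positive radius if and only if it has positive reach. In that case the supremum of the attainable radii equals the reach.*

**Proposition 5.3.** *Fix any $\varrho>0$.*

*(i) For $a>0$ and $g(u)=\exp(-|u|^{-a})$, the uniform law on the positive-reach set $K^g$ satisfies $L_\varrho(t)\ge c\,\sigma_t^{-3+4/(2+a)}$.*

*(ii) The law with density proportional to $\|y\|^{-3/2}$ on $[-1,1]\times[0,1]$ is doubling, and satisfies $L_\varrho(t)\ge c\,\sigma_t^{-1}\log(1/\sigma_t)$.*

The loss in (ii) is the worst possible for a doubling law below the reach (Remark E.1).

## 6 Discussion

Among the geometric assumptions behind the Jacobian bound of [15], positive reach is necessary and, for a suitable law, sufficient. Smoothness, constant dimension and absence of boundary can all be dropped.

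Corollary 5.2 characterizes supports and does not classify all tube-regular laws. The dependence on $d$ produced by (5) is large, and we have not optimized it. We also do not extend the one-sided tangential estimate of [15, Theorem 4.4]. Whether every set of positive reach supports a law satisfying an analogue of that estimate remains open.

## A Related work

The closest result is [15, Proposition 3.1 and Theorem 3.2], and we follow its passage from a posterior second moment to a Jacobian bound. Fixed-tube Hessian expansions for uniform laws on smooth closed manifolds appear in [4]. The expansions in [9], for continuous densities on $C^2$ manifolds, and in [3], for manifolds with corners, concern observations within a multiple of the noise scale. These works give finer asymptotics than ours on their respective supports. Positive reach with a polynomial lower bound on ball masses is used in [14] to study convergence of the FM dynamics.

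The instability behind Theorem 5.1 is familiar from two-point mixtures, and that direction is elementary. The main new ingredient is Theorem 4.3. It is in the spirit of the existence theorem for doubling measures [13], but Proposition 5.3(ii) shows that a stronger property is needed. Chord-regularity is a finite-resolution relative of the measure contraction property [8, 12]. The sets $Z(x,r)$ play a role dual to that of Macbeath regions in cap coverings [1]. For the structure of sets of positive reach, see [10].

## B Tube geometry and velocity proofs

*Proof of Lemma 2.1.* Multiply (2) by the relevant nonnegative factor and expand $\|p+n-y\|^2-\|n\|^2$. This gives (i).

For (ii), let $V=\sum\lambda_i\|x_i-q\|^2$ and $\delta=\delta_K(q)$, so that $\delta^2\le V$. This settles the case $\delta\ge\tau$. Otherwise, averaging (2) with $z=q$ over the $x_i$ gives $\delta^2\le\delta(\delta^2+V)/2\tau\le\delta V/\tau$. □

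*Proof for Example 2.2.* Choose $H>0$ with $|g''|\le H$. The midpoint of $x,y\in K^g$ is within $H\|x-y\|^2/8$ of $K^g$. If $x\ne y$ are both nearest to a point at distance $R$, their midpoint is at distance at least
$$R-\sqrt{R^2-\|x-y\|^2/4}\ge\|x-y\|^2/(8R)$$
from $K^g$. Hence $R\ge1/H$. □

*Proof of Proposition 3.2.* Take $\tau=4$. Put $\theta=1-\varrho/\tau$, $p=\pi(z)$, $h_0=\theta r_0/2$ and $\Phi(h)=\mu\{\ell_z\le h\}$. The function $y\mapsto\ell_z(y)$ is convex, vanishes at $p$, and is $10$-Lipschitz on $B(p,1)$.

Fix $h\le h_0$, and set $s=2h/\theta$ and $\lambda=\theta/28$. Let $(x_i)$ be a maximal $s$-separated subset of $K\cap\{\ell_z\le2h\}$. Lemma 2.1(i) gives $\|x_i-p\|^2\le s\le r_0$. Put $q_i=p+\lambda(x_i-p)$ and $x_i'=\pi(q_i)$. Then $\ell_z(q_i)\le\lambda s$, and $\|x_i'-q_i\|\le\lambda s/4$ by Lemma 2.1(ii). Consequently
$$\ell_z\le14\lambda s=h\quad\text{on }B(x_i',\lambda s).$$
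The $q_i$ are $\lambda s$-separated, so these balls have overlap at most $5^d$. Definition 3.1 now yields
$$\Phi(2h)\le\sum_i\mu(B(x_i,s))\le C\sum_i\mu(B(x_i',\lambda s))\le C\Phi(h).$$

For $h\ge h_0$, cover $K\cap B(p,\sqrt{h/\theta})$ by $Ch^{d/2}$ balls of radius $r_0$ centered in $K$. Since $B(p,h_0/10)\subset\{\ell_z\le h_0\}$, condition (a) gives $\Phi(h)\le Ch^{d/2}\Phi(h_0)$.

The two bounds imply $\Phi(2^k\varepsilon^2)\le C^{k+1}\Phi(\varepsilon^2)$ for $k\ge0$ and $\varepsilon\le4$. Therefore
$$\frac{\int e^{-\ell_z/4\varepsilon^2}d\mu}{\int e^{-\ell_z/2\varepsilon^2}d\mu}\le e^{1/2}\Big(1+\sum_{k\ge0}e^{-2^{k-2}}C^{k+2}\Big)<\infty.\qquad\square$$

*Proof of Theorem 3.3.* Take $\omega$ from Theorem 4.3. Reweighting by $f$ multiplies the bound in Proposition 3.2 by at most $f_{\max}/f_{\min}$. Integrating the resulting exponential tail gives
$$\mathbb E_{z,\varepsilon}\ell_z(Y)^2\le C\Lambda_f^2\varepsilon^4 .$$
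Write $p=\pi(z)$, $\rho=z-p$ and $\theta=1-\varrho/\tau$. By Lemma 2.1(i), both $\|Y-p\|^2$ and $|\langle\rho,Y-p\rangle|$ are at most $\ell_z(Y)/\theta$. Thus $\Sigma=\Sigma_\varepsilon(z)$ satisfies
$$\|\Sigma\|_{\rm op}\le C\Lambda_f\varepsilon^2,\qquad \|\Sigma\rho\|^2\le\|\Sigma\|_{\rm op}\langle\rho,\Sigma\rho\rangle\le C\Lambda_f^3\varepsilon^6 .$$
Substituting in (3), with $1-t\le\sigma_t$ and $t\ge1/2$, proves (4).

At all other times $\sigma_t\ge\min(1,\tau)/2$. There the bound $\|\Sigma\|_{\rm op}\le\operatorname{diam}(K)^2$ gives (1). □

*Proof of Corollary 3.4.* Choose $\tau>\varrho$ and a small $h>0$. Partition $K$ into the Voronoi cells $Q$ of a maximal $h$-separated set. Each cell has diameter at most $2h$, and doubling gives $\omega(Q)\ge ch^N$ for some $N$. Given a law $\nu$ on $K$, set
$$f=h^2+(1-h^2)\sum_Q\frac{\nu(Q)}{\omega(Q)}\mathbf 1_Q .$$
Then $\mathrm W_2^2(f\omega,\nu)\le(4+\operatorname{diam}(K)^2)h^2$ and $\Lambda_f\le C\log(1/h)$. Take $h$ to be a small multiple of $\delta$. □

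## C Monotonicity along chords

In Appendices C and D, $\tau=4$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, and in Section C.2 also on $\lambda$.

### C.1 Elementary properties

The sets $Z(x,r)$ are compact, convex and increasing in $r$. For $r\le r_0$ we have $B(x,\sqrt r)\subset Z(x,r)\subset B(x,2)$, and every $z\in Z(x,r)$ satisfies
$$\|\pi(z)-x\|^2\le2r,\qquad 2\langle z-x,y-x\rangle\le r+\|y-x\|^2\quad(y\in K). \tag{6}$$
The first inequality is Lemma 2.1(i). The second restates $\|z-x\|^2-\|z-y\|^2\le\ell_z(x)\le r$.

The convex function defining $Z(x,r)$ vanishes at $z=x$. Hence
$$x+\gamma(Z(x,r)-x)\subset Z(x,\gamma r),\qquad 0<\gamma\le1, \tag{7}$$
and consequently
$$R/r\le A(x,R)/A(x,r)\le(R/r)^{d+1},\qquad 0<r\le R. \tag{8}$$

The definitions give the following *transfer rule*. Suppose $Z(y,R)\subset Z(x,R')$ with $R,R'\le r_0$. If $(x,R')$ is $j$-two-sided, so is $(y,R)$. If $(y,R)$ is $j$-thin and $\sqrt{R'}\ge\sqrt R+\|x-y\|$, then $(x,R')$ is $j$-thin.

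**Lemma C.1.** *(i) The scales $a_j$ and $w_j$ are nonincreasing in $j$, and $a_j\le w_j$.*

*(ii) For $0<s\le r\le r_0$, write $[h]=(h\vee s)\wedge r$. Then*
$$\frac{M(x,s)}{M(x,r)}=\prod_{j=1}^d\left(\frac{A(x,[a_j(x)])}{A(x,[w_j(x)])}\right)^{N_j}\frac s{[w_j(x)]}. \tag{9}$$
*Every factor is at most one, and the product is at least $(s/r)^C$. Also $M(x,r_0)=1$.*

*(iii) If $x,y\in K$ and $\|x-y\|\le2r\le2r_0$, then $M(x,r)\asymp M(y,r)$. For all $x,y\in K$, $w_j(y)\lesssim w_j(x)\vee\|x-y\|$.*

*Proof.* (i) Monotonicity in $j$ follows by passing to subspaces. Suppose $w_j(x)<r<a_j(x)$. The corresponding subspaces $T$ and $E$ share a unit vector $e$. Some $z\in Z(x,r)$ has $\|z-x-e\|\le2\eta$, so $\|P_T(z-x)\|\ge1-2\eta>\eta$. This is a contradiction.

(ii) For any positive function $F$ one has $F(h\vee s)/F(h\vee r)=F([h])/F(r)$. This gives (9). The remaining claims follow from (i), (5) and (8).

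(iii) For $r\le R\le r_0$ and $z\in Z(y,R)$, we have $|\ell_z(x)-\ell_z(y)|\le10r$. Moreover,
$$(\|z-x\|-1)_+^2\le2(\|z-y\|-1)_+^2+2\|x-y\|^2. \tag{10}$$
So $Z(y,R)\subset Z(x,CR)$, and the same holds with $x$ and $y$ exchanged. This gives $A(x,R)\asymp A(y,R)$. The transfer rule gives $a_j^r(x)\asymp a_j^r(y)$ and $w_j^r(x)\asymp w_j^r(y)$, and (8) then gives $M(x,r)\asymp M(y,r)$. For the last claim take $r=\|x-y\|$, the cases $x=y$ and $\|x-y\|>r_0$ being trivial. □

### C.2 The effect of a chord

Fix $x,p,s,\lambda,x'$ as in Definition 3.1(b), and define
$$u(z):=\langle z-x,x-p\rangle,\qquad b(r):=1+\frac1r\max_{Z(x,r)}u .$$
Then $b\ge1$ and $rb(r)$ is nondecreasing. By (7), $b$ is nonincreasing. Also $b(r_0)\lesssim1$. The identity
$$\ell_z(p)=\ell_z(x)+2u(z)+\|x-p\|^2 \tag{11}$$
shows that $u\ge-r$ on $Z(x,r)$ whenever $r\ge s$.

**Lemma C.2.** *For $s\le r\le r_0$ and $1\le j\le d$,*
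$$b(r)A(x,r)\lesssim A(x',r)\lesssim b(r)^dA(x,r),$$
$$a_j^s(x')\gtrsim a_j^s(x),\qquad w_j^s(x')\lesssim b(w_j^s(x))\,w_j^s(x).$$

*Proof.* By Lemma 2.1(ii), $x'$ is within $s$ of $p+\lambda(x-p)$, so $\|x-x'\|\le2\sqrt s$. Expanding squares gives
$$|\ell_z(x')-\lambda\ell_z(x)-(1-\lambda)\ell_z(p)|\le Cs,\qquad z\in B(x,3).$$
Since $\ell_z\ge0$ on $K$, this estimate, (10) and (11) imply
$$Z(x',r)\subset Z(x,Cr)\cap\{|u|\le Cr\}, \tag{12}$$
$$Z(x,r)\cap\{u\le R\}\subset Z(x',CR)\qquad(R\ge r). \tag{13}$$

The image of $Z(x,r)$ under the homothety with center $x$ and ratio $1/b(r)$ lies in $Z(x,r)\cap\{u\le r\}$. With (13) and (8), this proves the upper bound on $A(x',r)$.

Next, if a convex body has width $W$ in some direction, each perpendicular section has area at most $d/W$ times its volume. Indeed, the body contains two cones over that section with total height $W$. On $Z(x,Cr)$ the function $u$ takes the values $0$ and $(b(r)-1)r$. So the slab in (12) contains a fraction $\lesssim1/b(r)$ of the volume, which is trivially true also when $b(r)\le2$. This proves the lower bound.

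The transfer rule applied to (12) gives the bound on $a_j^s(x')$. Taking $R=rb(r)$ in (13) gives $Z(x,r)\subset Z(x',Crb(r))$. Apply the transfer rule with $r$ slightly above $w_j^s(x)$ to bound $w_j^s(x')$. If a radius involved exceeds $r_0$, that bound is trivial. □

The next lemma shows that $b$ is essentially constant over the scales at which $K$ resembles a $j$-plane.

**Lemma C.3.** *For $0\le j<d$, $b(w_{j+1}^s(x))\lesssim b(a_j^s(x))$.*

*Proof.* By the monotonicity of $b(r)$ and $rb(r)$, it suffices to prove $b(r_1)\lesssim b(r_2)$ when
$$w_{j+1}^s(x)<r_1,\qquad 4r_1\le r_2<a_j(x),\qquad \beta:=b(r_1)\ge300 .$$
Let $E$, of dimension $d-j$, witness thinness at $r_1$. Let $T$, of dimension $j$, witness two-sidedness at $r_2$, with $T=\{0\}$ if $j=0$.

*Step 1: the subspaces are almost orthogonal.* Each unit vector $e\in E$ is within $2\eta$ of $Z(x,r_1)-x\subset Z(x,r_2)-x$. Hence $\|P_Te\|\le3\eta$. Since $\dim T=\dim E^\perp$, it follows that
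$$\|P_Tv\|\ge\|v\|/2,\qquad v\in E^\perp. \tag{14}$$

*Step 2: removing the thin component.* The convex set $P_E(Z(x,r_1)-x)$ has support function at least $1-2\eta$ on unit vectors of $E$. It therefore contains the ball of radius $1/2$ in $E$. Let $z_1$ maximize $u$ on $Z(x,r_1)$, and choose $z_2\in Z(x,r_1)$ with $P_E(z_2-x)=-P_E(z_1-x)/4$. Then $\zeta=(z_1+4z_2)/5$ lies in $Z(x,r_1)$, and
$$\zeta-x\in E^\perp,\qquad u(\zeta)\ge(\beta-5)r_1/5\ge\beta r_1/10 .$$
Since $\|x-p\|\le\sqrt{r_1}$, this forces $\|\zeta-x\|\ge\beta\sqrt{r_1}/10$. For $j=0$ this is impossible, and we are done.

Put $y=\pi(\zeta)$ and $n=\zeta-y$. By (6), $\|y-x\|\le\sqrt{2r_1}\le\|\zeta-x\|/20$, and so $|u(y)|\le2r_1$. Using (14) and Lemma 2.1(i), we obtain
$$\|P_Tn\|\ge\|n\|/3>0,\qquad\langle n,x-p\rangle\ge\beta r_1/20,\qquad 2\langle n,y-x\rangle\le r_1 .$$

*Step 3: extending the normal.* Let $\gamma=\min\{r_2/(2r_1),1/(2\|n\|)\}$ and $z=y+\gamma n$. Then $\|z-x\|\le1$, and Lemma 2.1(i) gives $\ell_z(x)\le(2+\gamma)r_1\le r_2$. Thus $z\in Z(x,r_2)$, and
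$$\eta\ge\|P_T(z-x)\|\ge\gamma\|n\|/3-\sqrt2\,\eta .$$
Hence $\gamma\|n\|<1/2$, which means $\gamma=r_2/(2r_1)$. Therefore $u(z)\ge\beta r_2/40-2r_1$, and $b(r_2)\ge\beta/40$. □

*Proof of Proposition 4.1.* Put $\beta_j=b(a_j^s(x))$. Lemmas C.2 and C.3, together with (8), give
$$A(x',a_j^s(x'))\gtrsim\beta_j\,A(x,a_j^s(x)),$$
$$w_j^s(x')\lesssim\beta_{j-1}w_j^s(x),\qquad A(x',w_j^s(x'))\lesssim\beta_{j-1}^{2d+1}A(x,w_j^s(x)).$$
Set $N_0=(2d+2)^{d+1}$. Since $(2d+1)N_j+1\le N_{j-1}$ and $\beta_0=b(r_0)\lesssim1$,
$$\frac{M(x',s)}{M(x,s)}\gtrsim\prod_{j=1}^d\frac{\beta_j^{N_j}}{\beta_{j-1}^{N_{j-1}}}=\frac{\beta_d^{N_d}}{\beta_0^{N_0}}\gtrsim1.\qquad\square$$

## D Realization of the prescribed masses

### D.1 Two covering lemmas

**Lemma D.1 (Stopping cover).** *Let $0\le j\le d$, $0<s\le r\le r_0$ and $G\subset K\cap B(x,r)$. Put $r_y=w_{j+1}^s(y)\wedge r$. There are finitely many points $y_i\in G$, with radii $r_i=r_{y_i}$, such that:*

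*(a) each $y\in G$ lies in some $B(y_i,2r_i)$ with $r_i\le2r_y$;*

*(b) $\|y_i-y_k\|\gtrsim r_i+r_k$ for $i\ne k$;*

*(c) $\sum_ir_i^j\lesssim r^j$.*

*Proof.* Repeatedly choose an uncovered point $y_i$ whose radius is at most twice the infimum over the uncovered points, and cover $B(y_i,2r_i)$. The process ends because $r_i\ge s$, and (a) holds. For $i<k$ we have $\|y_i-y_k\|>2r_i$. Lemma C.1(iii) gives $r_k\lesssim r_i\vee\|y_i-y_k\|$, which proves (b).

For $j=d$, (c) follows from (b) by comparing volumes. Let $j<d$. By (b), only boundedly many indices have $r_i>r/2$, and we discard them. For the others, $(y_i,2r_i)$ is $(j+1)$-thin, with a witness $E_i$ of dimension $d-j$. Apply (6) to points $z$ within $2\eta$ of $y_i+e$, for unit $e\in E_i$. This gives
$$\|P_{E_i}(y-y_i)\|\le r_i+3\eta\|y-y_i\|,\qquad y\in G.$$

Split the indices into boundedly many groups, each with a $(d-j)$-dimensional subspace $E$ such that $\|P_{E_i}-P_E\|_{\rm op}\le\eta$ throughout the group. For two indices in one group,
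$$\|P_E(y_i-y_k)\|\le r_i\wedge r_k+4\eta\|y_i-y_k\|\le0.7\,\|y_i-y_k\| .$$
By (b), the balls in $E^\perp$ with centers $P_{E^\perp}y_i$ and radii $cr_i$ are disjoint. They lie in a $j$-dimensional ball of radius $2r$, which proves (c). When $j=0$, each group has just one index. □

**Lemma D.2 (A large two-sided subset).** *Let $0\le j\le d$ and $0<r\le w_j(x)$. There is a nonempty $G\subset K\cap B(x,r/2)$ on which $a_j\ge cr$, and whose projection onto some $j$-dimensional subspace contains a ball of radius $cr$.*

*Proof.* For $j=0$ take $G=\{x\}$. For $j\ge1$ we may replace $r$ by a small dimensional multiple. So assume that $r<w_j(x)$ and that $r$ is sufficiently small in terms of $d$.

*Step 1: a nondegenerate simplex.* Put $h=r/8$. We claim that for each subspace $E$ of dimension $d-j+1$, some $y\in K\cap B(x,2h)$ has $\|P_E(y-x)\|>\eta^2h/2$.

Suppose this fails for some $E$. For $e\in E$ with $\|e\|\le1$, let $y=\pi(x+he)\in B(x,2h)$. Comparing $y$ with the competitor $x$ gives
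$$\|y-x\|^2\le2h\langle e,y-x\rangle\le\eta^2h^2 .$$
The vector $n=(x+he-y)/h$ has norm at most one. By Lemma 2.1(i), the point $z=y+n$ satisfies $\ell_z(x)\le3\eta h$. Also $(\|z-x\|-1)_+\le\eta h$ and $\|z-x-e\|\le\eta$. Thus $z\in Z(x,r)$, so $(x,r)$ is $j$-thin. This contradicts $r<w_j(x)$.

Apply the claim $j$ times, each time with $E$ orthogonal to the displacements $y-x$ already chosen. We obtain a $j$-simplex with vertices in $K\cap B(x,r/4)$ and $j$-volume $\gtrsim r^j$. It contains a disc $o+3\kappa rB_T$, where $B_T$ is the unit ball of its direction space $T$ and $\kappa=\kappa(d)\in(0,1/4]$. By Lemma 2.1(ii), $\|\pi(q)-q\|\le r^2\le\kappa r$ on the simplex.

*Step 2: the set $G$.* Let $G=\pi(o+2\kappa rB_T)\subset B(x,r/2)$. For $v_0\in P_To+\kappa rB_T$, the continuous map $v\mapsto v+v_0-P_T\pi(o+v)$ sends $2\kappa rB_T$ into itself. Brouwer's theorem gives $v_0\in P_TG$.

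Finally, let $y=\pi(q)\in G$ with $q\in o+2\kappa rB_T$, and let $e\in T$ be a unit vector. The point $y'=\pi(q+\kappa re)$ satisfies $\|y'-y-\kappa re\|\le2r^2$. For $R=\kappa\eta r/2$ and $z\in Z(y,R)$, inequality (6) gives
$$2\kappa r\langle z-y,e\rangle\le R+9r^2\le\kappa\eta r .$$
Hence $\operatorname{diam}P_TZ(y,R)\le\eta$, and $a_j(y)\ge R$. □

### D.2 Proof of Proposition 4.2

Fix $s\le r_0$. Let $\mathcal X_s$ be a maximal $s$-separated subset of $K$, and set
$$\omega_s=\sum_{y\in\mathcal X_s}M(y,s)\,\delta_y .$$
We show that $\omega_s(B(x,r))\asymp M(x,r)$ for $x\in K$ and $s\le r\le r_0$, uniformly in $s$. Lemma C.1 lets us move a center by twice the radius, or change the radius by a bounded factor, at the cost of a constant.

With $r_y$ as in Lemma D.1, we have
$$M(y,r_y)\asymp(r_y/r)^jM(y,r)\qquad\text{whenever }a_j^s(y)\gtrsim r. \tag{15}$$
This is trivial if $r_y=r$. Otherwise apply (9) on $[r_y,r]$. Its first $j$ factors are each comparable to $r_y/r$, and the others equal one.

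*Upper bound.* We prove by downward induction on $j$ that, for all such $x$ and $r$,
$$\omega_s\big(B(x,r)\cap\{a_j^s\ge r\}\big)\lesssim M(x,r). \tag{$U_j$}$$
The case $j=0$ is the desired bound. For $j=d$, there are $\lesssim(r/s)^d$ net points to count, each of weight $\asymp(s/r)^dM(x,r)$ by (15).

Assume $(U_{j+1})$. We first deduce
$$\omega_s\big(B(x,2r)\cap\{w_{j+1}^s\ge r/2\}\big)\lesssim M(x,r). \tag{16}$$
Split this set according to $R\le a_{j+1}^s\wedge r<2R$, where $R=2^ks\le r$. Cover the class indexed by $R$ with $\lesssim(r/R)^d$ balls $B(y,R)$ centered in that class. By $(U_{j+1})$, its mass in each ball is $\lesssim M(y,R)$. The $(j+1)$-st factor of (9), estimated by (8), gives
$$M(y,R)\lesssim(R/r)^{N_{j+1}}M(x,r).$$
Since $N_{j+1}>d$, summing over $R$ proves (16).

Now apply Lemma D.1 to $G=K\cap B(x,r)\cap\{a_j^s\ge r\}$. Using (a), (16), (15) and (c) in turn,
$$\omega_s(G)\lesssim\sum_iM(y_i,r_i)\lesssim M(x,r)\sum_i(r_i/r)^j\lesssim M(x,r).$$
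This is $(U_j)$.

*Lower bound.* Each ball $B(y,s)$ with $y\in K$ contains a net point, so
$$\omega_s(B(y,s))\gtrsim M(y,s). \tag{17}$$
We prove by downward induction that
$$s\le r\le w_j(x)\quad\Longrightarrow\quad\omega_s(B(x,r))\gtrsim M(x,r). \tag{$L_j$}$$
The case $j=0$ is the desired bound, and $(L_{d+1})$ is vacuous.

Assume $(L_{j+1})$. By (17) we may suppose $r\ge2s$. Take $G$ from Lemma D.2 and apply Lemma D.1 to it. The projections of the balls $B(y_i,2r_i)$ cover a $j$-ball of radius $cr$, so $\sum_ir_i^j\gtrsim r^j$.

Choose $c'\le1/2$ so that the balls $B(y_i,c'r_i)$ are disjoint. The balls $B_i=B(y_i,s\vee c'r_i)$ lie in $B(x,r)$, and they have bounded overlap by Lemma D.1(b). If $c'r_i\ge s$, then $w_{j+1}(y_i)\ge r_i$ and $(L_{j+1})$ applies to $B_i$. Otherwise (17) applies. In both cases $\omega_s(B_i)\gtrsim M(y_i,r_i)$. By (15),
$$\omega_s(B(x,r))\gtrsim M(x,r)\sum_i(r_i/r)^j\gtrsim M(x,r).$$
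This is $(L_j)$.

*Passage to the limit.* The upper bound at $r=r_0$ shows that the total masses of the $\omega_s$ are bounded. Let $\omega$ be a weak limit along a sequence $s\to0$. The lower bound passes to the limit on closed balls. Covering by boundedly many balls of radius $r$ gives $\omega_s(B(x,2r))\lesssim M(x,r)$, and hence $\omega(B(x,r))\lesssim M(x,r)$. □

*Proof of Theorem 4.3.* Normalize $\omega$ to have mass one. Its support is $K$ because $M>0$. Condition (a) of Definition 3.1 follows from Lemma C.1(ii), and condition (b) from Proposition 4.1. □

## E Lower-bound proofs

For $t\in[1/2,t^\star]$ we have $1-t\ge\sigma_t/\sqrt2$ and $\sigma_t\le\varepsilon_t\le2\sigma_t$. Thus (3) gives
$$L_\varrho(t)\ge\frac1{3\sigma_t^3}\sup_{z\in K_\varrho}\|\Sigma_{\varepsilon_t}(z)\|_{\rm op}-\frac1{\sigma_t},$$
and it suffices to bound the covariance from below as $\varepsilon\to0$.

*Proof of Theorem 5.1.* Some $z_0\in K_\varrho$ has distinct nearest points $y_1,y_2$. Let $\bar y$ be their midpoint. The convex functions
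$$\psi_\varepsilon(z)=\varepsilon^2\log\int\exp\Big(\frac{\langle z,y\rangle-\|y\|^2/2}{\varepsilon^2}\Big)\mu(dy)$$
have gradients $m_\varepsilon$. Since $\mu$ has support $K$, they converge locally uniformly to $\psi(z)=\max_{y\in K}(\langle z,y\rangle-\|y\|^2/2)$. Moreover, $\bar y\in\partial\psi(z_0)$.

Let $z_\varepsilon$ minimize $\psi_\varepsilon(z)-\langle\bar y,z\rangle+\|z-z_0\|^2/2$. Then $m_\varepsilon(z_\varepsilon)=\bar y+z_0-z_\varepsilon$, so $z_\varepsilon$ is bounded. It converges to $z_0$, the unique minimizer of the limiting function. Hence $z_\varepsilon\in K_\varrho$ eventually, and $m_\varepsilon(z_\varepsilon)\to\bar y$. Every point of $K$ is at distance at least $\delta_K(z_0)$ from $z_0$, so
$$\operatorname{tr}\Sigma_\varepsilon(z_\varepsilon)\ge\delta_K(z_0)^2-\|m_\varepsilon(z_\varepsilon)-z_0\|^2\longrightarrow\tfrac14\|y_1-y_2\|^2>0.\qquad\square$$

*Proof of Proposition 5.3.* (i) At $z=0$ the posterior mean vanishes by symmetry. Choose $\kappa>0$ with $9\kappa^{2+a}/2<1-2^{-a}$, and let $h=\kappa\varepsilon^{2/(2+a)}$. For small $\varepsilon$ we have $g(3h)\le\varepsilon$.

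Under the weight $e^{-\|y\|^2/2\varepsilon^2}$, the part of $K^g$ with $|u|\le h$ has mass at most $4h\exp(-h^{-a})$. The part with $2h\le|u|\le3h$ has mass at least
$$4h\exp\Big(-\tfrac12-\big(2^{-a}+\tfrac92\kappa^{2+a}\big)h^{-a}\Big).$$
The ratio of the first mass to the second tends to zero. Hence $\|\Sigma_\varepsilon(0)\|_{\rm op}\ge h^2/2$ for small $\varepsilon$.

(ii) For $x\in K$ and $r\le1$, $\mu(B(x,r))\asymp r^2(\|x\|+r)^{-3/2}$, so $\mu$ is doubling. Take $z=(h,-\varrho/2)$. The first coordinate of the posterior has density on $[-1,1]$ proportional to $e^{(hu-u^2/2)/\varepsilon^2}W(u)$, where
$$W(u)=\int_0^1(u^2+v^2)^{-3/4}e^{-(\varrho v+v^2)/2\varepsilon^2}dv .$$
With constants depending on $\varrho$, we have $\int W\lesssim1$, and $W(u)\asymp\varepsilon^2|u|^{-3/2}$ for $\varepsilon^2\le|u|\le1$.

Put $L=\log(1/\varepsilon)$. Let $Q_1,Q_2,Q_3$ be the unnormalized masses of
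$$\{|u|\le\varepsilon\},\qquad\{\varepsilon<|u|\le\varepsilon\sqrt L/8\},\qquad\{|u|>\varepsilon\sqrt L/8\}.$$
For $0\le h\le2\varepsilon\sqrt L$,
$$\varepsilon\lesssim Q_1\lesssim e^{2\sqrt L},\qquad Q_2\lesssim e^{L/4}\varepsilon^{3/2}=\varepsilon^{5/4},$$
where the lower bound comes from $u\in[\varepsilon^2,2\varepsilon^2]$.

At $h=0$, $Q_3\lesssim\varepsilon^{3/2}\ll Q_1$. At $h=2\varepsilon\sqrt L$, integration over $|u-h|\le\varepsilon$ gives $Q_3\gtrsim\varepsilon^{-1/2}L^{-3/4}\gg Q_1$. By continuity, $Q_1=Q_3$ for some intermediate $h$. The first and third regions then each have probability at least $1/3$, and they are $\gtrsim\varepsilon\sqrt L$ apart. Thus $\|\Sigma_\varepsilon(z)\|_{\rm op}\gtrsim\varepsilon^2L$. □

**Remark E.1.** A doubling law satisfies $\mu(B(x,r))\ge cr^N$ on its support for some $N$ and all $r\le1$. If $\varrho<\operatorname{reach}(K)$ and $z\in K_\varrho$, the ball $B(\pi(z),\varepsilon^2)$ contributes at least $c\varepsilon^{2N}$ to the posterior normalizer. So the posterior probability of $\{\ell_z>h\}$ is at most $C\varepsilon^{-2N}e^{-h/2\varepsilon^2}$. Lemma 2.1(i) then gives $\|\Sigma_\varepsilon(z)\|_{\rm op}\le C\varepsilon^2\log(1/\varepsilon)$ for small $\varepsilon$, which matches Proposition 5.3(ii).
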